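\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bbet}{\boldsymbol{\beta}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{infone}{Theorems \ref{thm:upper} and \ref{thm:lower}}
\newtheorem*{inftwo}{Corollary \ref{cor:local}}
\newtheorem*{infthree}{Theorems \ref{thm:grav}, \ref{thm:gravlower} and \ref{thm:sparse}}

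\title{Sharp learning bounds for analytic functions\\ and the gravitational force law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwala, Das, Panigrahy and Zhang showed that a wide one-hidden-layer ReLU network learns an analytic function on the sphere, provided that a majorant of its Taylor series at the origin converges at radius one. We remove this convergence condition. The same network learns every function that is real-analytic on the closed unit ball from $O(\eps^{-2/\omega})$ samples, where $\omega$ is a harmonic measure and the bound has no explicit dependence on the dimension. No learning algorithm achieves a smaller exponent over the corresponding class of functions. For the $k$-body gravitational force with distance ratio $R$, we lower the earlier bound $k^{O(R^2\ln(k/\eps))}$ to $k^{O(R\ln(kR/\eps))}$. When $R\ln(k/\eps)\le\sqrt k$ we prove a lower bound of the same form for all rotation-invariant kernels, and for noisy gradient descent on Gaussian-initialized networks of any depth. Finally, if the i.i.d.\ Gaussian initial weights are replaced by i.i.d.\ sparse ones, the force law is learned with time and samples polynomial in $k$, $R$ and $1/\eps$.
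\end{abstract}

\section{Introduction}

Neural networks are routinely fitted to the laws of physics and chemistry, and these laws are usually analytic on the region where the data lie. How many samples does a network need to learn such a function?

Agarwala, Das, Panigrahy and Zhang \cite{ADPZ} gave a first general answer, building on the theory of wide networks \cite{JGH,ADHLW}. They attach to $g$ an auxiliary function $\tilde g$, obtained by replacing each term of the Taylor series at the origin by its size, and prove that $O((\tilde g'(1)+\tilde g(0))^2/\eps^2)$ samples suffice. Their main application is a quasi-polynomial bound for the Newtonian force among $k$ bodies.

Two questions remain. First, analyticity is a local property, whereas $\tilde g'(1)<\infty$ asks a single series to converge on the whole ball. This already fails for $\tanh(2x_1)$, and it is easily lost under composition. What is the cost of learning a general analytic function? Second, is the quasi-polynomial cost of gravitation due to the proof, to the network, or to the force law itself?

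\subsection{Our contributions}

We answer the first question by analytic continuation in a scalar parameter, which leads to the optimal exponent.

\begin{infone}[informal]
Suppose that $\tilde g'(\rho)<\infty$ for some $\rho\in(0,1)$, however small, and that the functions $t\mapsto g(t\x)$ have uniformly bounded holomorphic extensions to a domain $\Omega$ containing $1$ and the disc $|t|\le\rho$. Let $\omega$ be the harmonic measure of this disc in $\Omega$, seen from $1$. Then a wide one-hidden-layer ReLU network trained by SGD learns $g$ to error $\eps$ from
\[
O(\eps^{-2/\omega})
\]
samples, for every input distribution. For symmetric star-shaped $\Omega$, every algorithm needs this many samples up to a factor $\ln^{3/2}(1/\eps)$, already in dimension $O(\ln(1/\eps))$.
\end{infone}

The bound of \cite{ADPZ} is the endpoint $\rho=\omega=1$. Away from this endpoint we obtain a guarantee under purely local hypotheses, together with a chain rule that has no convergence condition (Corollary~\ref{cor:calculus}).

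\begin{inftwo}[informal]
Consider the functions whose auxiliary function, formed at any point of the unit ball, is at most $1$ at radius $\tau$. Their dimension-free sample complexity is $(1/\eps)^{\exp(\Theta(1/\tau))}$, and the ReLU network attains it.
\end{inftwo}

For the second question, the obstacle is the rotational symmetry of the Gaussian initialization. Let $R$ be the ratio of the largest to the smallest allowed distance from the body on which the force acts.

\begin{infthree}[informal]
With Gaussian initialization the network learns the $k$-body force from $k^{O(R\ln(kR/\eps))}$ samples. If $R\ln(k/\eps)\le\sqrt k$, every rotation-invariant kernel needs $k^{\Omega(R\ln(kR/\eps))}$ samples. With a sparse i.i.d.\ initialization of the same variance, the same architecture and training rule need only $O(k^9R^{10}/\eps^2)$ samples. Sparsifying body by body lowers $k^9$ to $k^3$.
\end{infthree}

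\section{Preliminaries}

\subsection{Background}

Write a power series as $g(\x)=\sum_p\sum_{v\in V_p}a_v\prod_{i=1}^p(\bbet_{v,i}\cdot\x)$, where $V_p$ indexes the terms of degree $p$. Its \emph{auxiliary function} is
\[
\tilde g(y)=\sum_p\tilde a_py^p,\qquad \tilde a_p=\sum_{v\in V_p}|a_v|\prod_{i=1}^p\|\bbet_{v,i}\|.
\]
A bound on $\tilde g$ means a bound for some such representation. These bounds add under sums and multiply under products. The main theorem of \cite{ADPZ} gives sample complexity $O((M_g+\ln(1/\delta))/\eps^2)$ with $\sqrt{M_g}=\tilde g'(1)+\tilde g(0)$. The gravitational bound there is stated as $k^{O(\ln(k/\eps))}$ for constant $R$, and its proof displays an exponent of order $R^2\ln(k^2/\eps)$. Both bounds reappear in \cite{One}, with networks of polynomial width. We know of no later improvement of the gravitational bound.

Learning a function through an approximant of small kernel norm goes back at least to Shalev-Shwartz, Shamir and Sridharan \cite{SSS}; see also \cite{GKKT}. For a single sigmoid of slope $1/\tau$ they obtain $(1/(\tau\eps))^{O(1/\tau)}$ samples. Corollary~\ref{cor:local} shows that general multivariate analytic functions require an exponentially larger exponent. Zhang, Lee and Jordan \cite{ZLJ} treat compositions of activations with everywhere convergent series. The role of harmonic measure in the stability of analytic continuation is classical, as are the Carleman-type formulas \cite{Aiz} behind our approximant. See \cite{DT}, and see Trefethen \cite{Tre} for the exponential loss of accuracy along a strip. What we add is that this exponent is the dimension-free minimax exponent for learning, and that a ReLU network attains it.

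Our lower bounds for gravitation use known consequences of symmetry \cite{Ng}: dimension arguments for kernels \cite{GMMM,KMS,Hsu}, and the comparison with random labels of Abbe and Sandon \cite{AS} and Abbe and Boix-Adser\`a \cite{AB}. The new ingredient is a family of configurations on which the Newtonian force is exactly a hidden parity. Sparse random weights were used for sums of low-order functions by Hashemi et al.\ \cite{Has}, with Fourier features and Gaussian inputs, and for Boolean functions in \cite{AB}. Theorem~\ref{thm:sparse} combines that idea with a standard ridge representation of Sobolev functions (cf.\ \cite{Bach}).

\subsection{Notation}\label{sec:notation}

Inputs lie in a subset $\X$ of the unit sphere of $\R^d$, and labels are $g(\x)$ with $|g|\le Y$ on $\X$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. For a real or complex power series $g(\x)=\sum_p\langle T_p,\x^{\otimes p}\rangle$ set
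\[
\|g\|_*^2=\sum_{p\ge0}(1+p)^{3/2}\|T_p\|_F^2.
\]
Since $\|T_p\|_F\le\tilde a_p$, we have
\begin{equation}\label{eq:compare}
\|g\|_*\le 2\tilde g'(1)+\tilde g(0)\qquad\text{and}\qquad\|g\|_*\le\tilde g(2).
\end{equation}

We use the modified ReLU network of \cite{ADPZ}:
\[
f_W(\x)=m^{-1/2}\sum_{r=1}^m a_r\max(\w_r\cdot\xb,0),\qquad \xb=(\x,1)/\sqrt2.
\]
The $a_r$ are fixed independent uniform signs. The initial $\w_r$ are $\kappa$ times independent draws from a law $\nu$. We always assume that a draw $(\w',b)\sim\nu$ has $\E\,\w'\w'^{\top}=I_d$, with $b\sim N(0,1)$ independent of $\w'$. Outside Section~\ref{sec:sparse} and Lemma~\ref{lem:sgd}, $\nu$ is standard Gaussian.

Training is one pass of SGD on $W$, with loss $\frac12(f_W(\x)-g(\x))^2$ and step size $1/2$. The predictor $\hat g$ is the average of $f_{W_1},\dots,f_{W_n}$, each clipped to $[-Y,Y]$. We use one pass, in place of the training to zero loss analyzed in \cite{ADHLW}, because our targets only lie close to functions of small kernel norm.

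\begin{definition}
The network \emph{learns $g$ to error $\eps$ from $n$ samples} if, for a suitable $\kappa$, every width $m\ge Cn^4/\delta^3$ and every distribution on $\X$, we have $\E_\x(\hat g-g)^2\le\eps^2$ with probability at least $1-\delta$. A method \emph{needs} $n$ samples on a class of problems if, with fewer, there is a problem in the class on which $\E_\x|\hat g-g|>\eps$ with probability at least $1/2$.
\end{definition}

Thus the upper bounds control every $1$-Lipschitz loss that vanishes on correct predictions, and the lower bounds hold even for absolute loss. When $\delta$ is not displayed, $\delta=1/10$.

\section{Theory}

\subsection{Kernel learning bounds}

The tangent kernel of the network is
\[
K_\nu(\x,\x')=(\xb\cdot\xb')\,\Pr_{\w\sim\nu}(\w\cdot\xb>0,\ \w\cdot\xb'>0).
\]
Write $\|\cdot\|_\nu$ for the norm of its reproducing kernel Hilbert space. The next two lemmas use standard arguments and are proved in Appendix~\ref{app:sgd}.

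\begin{lemma}\label{lem:sgd}
If $\|h\|_\nu^2\le M$ and $\sup_\X|g-h|\le\eps$, then the network learns $g$ to error $9\eps$ from any $n\ge(M+Y^2\ln(4/\delta))/\eps^2$ samples. For $\delta=1/10$ the same holds for a kernel method, that is, for a predictor in the span of the functions $K_\nu(\x_i,\cdot)$ at the sample points.
\end{lemma}

\begin{lemma}\label{lem:norm}
For Gaussian $\nu$, every real power series $h$ satisfies $\|h\|_\nu\le C\|h\|_*$.
\end{lemma}

Taking $h=g$ and using \eqref{eq:compare} recovers the bound of \cite{ADPZ} for bounded labels. We now turn to functions for which $\|g\|_*$ is huge or infinite.

\subsection{Learning analytic functions}

\subsubsection{Beyond the radius of convergence}

Let $0<\rho<1$, and let $\Omega\subset\C$ be a bounded domain containing $1$ and the closed disc $D_\rho=\{|t|\le\rho\}$. Let $\omega\in(0,1)$ be the harmonic measure at $1$ of the circle $|t|=\rho$ in $\Omega\setminus D_\rho$. Equivalently, $\omega$ is the probability that Brownian motion started at $1$ hits $D_\rho$ before leaving $\Omega$. For example,
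\begin{equation}\label{eq:disc}
\Omega=\{|t|<r\}\quad\Longrightarrow\quad \frac1\omega=1+\frac{\ln(1/\rho)}{\ln r}.
\end{equation}

\begin{definition}\label{def:class}
A function $g:\X\to\R$ belongs to $\A(\rho,\Omega,A,B)$ if $g=G(1,\cdot)$ for some $G:\Omega\times\X\to\C$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\x\in\X$, the function $G(\cdot,\x)$ is holomorphic and bounded by $B$.
\item[(ii)] For $|t|=\rho$, the function $G(t,\cdot)$ is given by a power series with coefficients continuous in $t$, and $\|G(t,\cdot)\|_*\le A$.
\end{enumerate}
\end{definition}

The basic choice is $G(t,\x)=g(t\x)$, for which (ii) holds with $A=2\rho\tilde g'(\rho)+\tilde g(0)$. Condition (i) concerns only values along rays through data points, and puts no further restriction on Taylor coefficients. For gravitation we will use a different $G$.

\begin{theorem}\label{thm:upper}
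In every dimension, the network learns each $g\in\A(\rho,\Omega,A,B)$ to error $\eps$ from any
\[
n\ \ge\ C\left[\frac{A^2}{B^2}\Big(\frac{9B}{\eps}\Big)^{2/\omega}+\frac{Y^2\ln(4/\delta)}{\eps^2}\right]
\]
samples.
\end{theorem}

\begin{proof}
For $f$ in the space $H^\infty(\Omega)$ of bounded holomorphic functions, let $\|f\|_\rho$ and $\|f\|_\Omega$ be the suprema of $|f|$ on $\partial D_\rho$ and on $\Omega$. The two-constants theorem \cite[\S4.3]{Ran} states that $|f(1)|\le\|f\|_\rho^{\omega}\|f\|_\Omega^{1-\omega}$. By the weighted arithmetic--geometric mean inequality, for every $\lambda>0$,
\[
|f(1)|\le\lambda^{1-\omega}\|f\|_\rho+\lambda^{-\omega}\|f\|_\Omega .
\]
Give $C(\partial D_\rho)\oplus H^\infty(\Omega)$ the norm $\lambda^{1-\omega}\|f_1\|_\rho+\lambda^{-\omega}\|f_2\|_\Omega$. The functional $(f,f)\mapsto f(1)$ has norm at most $1$ on the diagonal, and the Hahn--Banach theorem extends it to the whole space. The first component of the extension is a complex measure $\mu$ on $\partial D_\rho$ with
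\begin{equation}\label{eq:carleman}
\|\mu\|\le\lambda^{1-\omega},\qquad\Big|f(1)-\int f\,d\mu\Big|\le\lambda^{-\omega}\|f\|_\Omega\quad\text{for all }f\in H^\infty(\Omega).
\end{equation}

The measure does not depend on $f$, so we can use it for all inputs at once. Define
\[
h(\x)=\operatorname{Re}\int G(t,\x)\,d\mu(t).
\]
By (i) and \eqref{eq:carleman}, $\sup_\X|g-h|\le B\lambda^{-\omega}$. The series in (ii) converge uniformly in $t$, by Cauchy--Schwarz and $\sum(1+p)^{-3/2}<\infty$. They may therefore be integrated term by term, and Minkowski's inequality gives $\|h\|_*\le A\lambda^{1-\omega}$.

Choose $\lambda=(9B/\eps)^{1/\omega}$. Then $\sup_\X|g-h|\le\eps/9$ and $\|h\|_*^2/(\eps/9)^2\le(A/B)^2\lambda^2$. Lemmas~\ref{lem:sgd} and~\ref{lem:norm} complete the proof.
\end{proof}

\subsubsection{Optimality of the exponent}

Call $\Omega$ \emph{symmetric star-shaped} if it is closed under complex conjugation and under multiplication by $[-1,1]$. Discs centered at $0$ and neighborhoods $\{\operatorname{dist}(t,[-1,1])<\tau\}$ are examples.

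\begin{theorem}\label{thm:lower}
Fix $\rho$, $A,B>0$ and a symmetric star-shaped $\Omega$. There are constants $c,C$, depending only on these data, such that for all $\eps<c$ and $d\ge C\ln(1/\eps)$, every learning algorithm needs
\[
c\,\eps^{-2/\omega}\big/\ln^{3/2}(1/\eps)
\]
samples on $\A(\rho,\Omega,A,B)$. This holds even if Definition~\ref{def:class} is required on the whole sphere with $G(t,\x)=g(t\x)$.
\end{theorem}

We use the usual shattering argument.

\begin{lemma}\label{lem:shatter}
If a class realizes every labeling in $\{\pm a\}^N$ on some $N$ points, with $a\ge3\eps$, then every algorithm needs $N/2$ samples on it.
\end{lemma}

\begin{proof}
Take the uniform distribution on the points and a uniformly random labeling. With fewer than $N/2$ samples, at least half of the points are unseen. Pair each labeling with the one that flips all unseen labels. The two give the same sample and are at $L^1$ distance at least $a>2\eps$, so a predictor succeeds for at most one of them.
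\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants here may depend on $\rho,\Omega,A,B$. We first build a univariate function that is nearly extremal in the two-constants theorem. We then place many copies of it along almost orthogonal directions.

\emph{The univariate function.} Let $r=\sup_\Omega|t|$. The doubly connected domain $\Omega\setminus D_\rho$ has a conformal map $\psi$ onto an annulus $\{q<|z|<1\}$ with $q>0$, taking $\partial D_\rho$ to the inner circle. The harmonic measure is $\ln|\psi|/\ln q$, so $|\psi(1)|=q^\omega$. By Schwarz reflection, $\psi$ extends holomorphically to a neighborhood of $\{\rho_1\le|t|\le\rho\}$ for some $\rho_1<\rho$, with $|\psi|<q$ on $|t|=\rho_1$. Replacing $\psi$ and $q$ by the same large power, we may assume that $|\psi|\le q\rho_1/r$ on $|t|=\rho_1$.

Let $\ell$ be a large integer, and let $\sum_{p\in\mathbb Z}c_pt^p$ be the Laurent series of $\psi^\ell$ on $\rho_1\le|t|\le\rho$. Cauchy's estimate gives $|c_p|\le(q\rho_1/r)^\ell\rho_1^{-p}$. Summing geometric series, $P(t)=\sum_{p<\ell}c_pt^p$ satisfies $|P|\le Cq^\ell$ and $|P'|\le C\ell q^\ell$ on $\rho\le|t|\le r$. The function $\phi=\psi^\ell-P$ extends holomorphically to $\Omega$ and vanishes to order at least $\ell$ at $0$.

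Multiply $\phi$ by a unimodular constant so that $\phi(1)>0$, and average it with $\overline{\phi(\bar t)}$ so that its Taylor coefficients $\phi_p$ are real. Since $\omega<1$, for large $\ell$ we have
\[
|\phi|\le2\text{ on }\Omega,\qquad\phi(1)\ge q^{\omega\ell}/2,\qquad|\phi|\le Cq^\ell\text{ and }|\phi'|\le C\ell q^\ell\text{ on }\partial D_\rho .
\]
Put $\theta=q^2\rho/r$. Parseval's identity for $\phi$ and $\phi'$ with H\"older's inequality gives the first bound below, and the Schwarz lemma gives the second:
\begin{equation}\label{eq:phi}
\sum_p(1+p)^{3/2}\phi_p^2\rho^{2p}\le C\ell^{3/2}q^{2\ell},\qquad|\phi(t)|\le Cq^{3\ell}\ \text{ for }|t|\le\theta r.
\end{equation}

\emph{Many copies.} Let $N=\lfloor q^{-2\ell}\ell^{-3/2}\rfloor$. For $d\ge C\ell$, Hoeffding's inequality for random sign vectors gives unit vectors $\vv_1,\dots,\vv_N$ with $|\vv_i\cdot\vv_j|\le\theta^2/2$ for $i\ne j$. For a unit vector $\x$ let $I=\{i:|\vv_i\cdot\x|>\theta\}$. The Gram matrix of $(\vv_i)_{i\in I}$ has norm at least $|I|\theta^2$ and at most $1+|I|\theta^2/2$. Hence $|I|\le2/\theta^2$.

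The matrix $\Gamma_{ij}=\phi(\vv_i\cdot\vv_j)/\phi(1)$ has unit diagonal. By \eqref{eq:phi}, its absolute off-diagonal row sums are at most $Cq^{(1-\omega)\ell}\le1/2$. For $\sigma\in\{\pm1\}^N$ the vector $\alpha=\Gamma^{-1}\sigma$ therefore has $\|\alpha\|_\infty\le2$. Set
\[
g_\sigma(\x)=c_0\sum_i\alpha_i\phi(\vv_i\cdot\x),\qquad\text{so that}\qquad g_\sigma(\vv_i)=c_0\phi(1)\sigma_i .
\]
For $t\in\Omega$ and unit $\x$, splitting the sum according to $I$ gives
\[
|g_\sigma(t\x)|\le2c_0(4/\theta^2+CNq^{3\ell})\le Cc_0.
\]
For $p\ge\ell$ we have $\|\sum_i\alpha_i\vv_i^{\otimes p}\|_F^2\le4N(1+Nq^{2\ell})\le8N$. So for $|t|=\rho$,
\[
\|g_\sigma(t\,\cdot)\|_*^2\le Cc_0^2N\ell^{3/2}q^{2\ell}\le Cc_0^2 .
\]
A small constant $c_0$ thus places every $g_\sigma$ in $\A(\rho,\Omega,A,B)$.

Take the largest $\ell$ with $c_0q^{\omega\ell}\ge6\eps$. Then $\ell=\Theta(\ln(1/\eps))$ and $q^{-2\ell}\ge c\eps^{-2/\omega}$, and Lemma~\ref{lem:shatter} applies.
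\end{proof}

\subsubsection{Locally analytic functions}

Let $0<\tau\le1$. Call $g$ \emph{$(\tau,B)$-analytic} if it is real-analytic near the closed unit ball and, at every point $\z$ of the ball, the Taylor series of $g_\z(\vv)=g(\z+\vv)$ has $\tilde g_\z(\tau)\le B$. By compactness, every function that is real-analytic near the closed ball has this property for some $\tau$ and $B$.

\begin{corollary}\label{cor:local}
In every dimension, the network learns each $(\tau,B)$-analytic function to error $\eps\le B$ from $(9B/\eps)^{\exp(C/\tau)}$ samples. Conversely, for small $\eps$ and in sufficiently high dimension, every algorithm needs
\[
\frac14\Big(\frac{\tau^2B}{12\eps}\Big)^{(e^{1/(4\tau)}-1)/3}
\]
samples on this class.
\end{corollary}

\begin{proof}
For unit $\x$, the expansions of $t\mapsto g(t\x)$ at the points of $[-1,1]$ agree on overlaps. They define a holomorphic function bounded by $B$ on $\Omega=\{\operatorname{dist}(t,[-1,1])<\tau\}$. By \eqref{eq:compare}, $g\in\A(\tau/2,\Omega,B,B)$.

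Let $u(t)$ be the harmonic measure of $\partial D_{\tau/2}$ at $t$. Comparison with the annulus $\tau/2<|t|<\tau$ gives $u(3\tau/4)\ge\log_2(4/3)$. Every point of $[3\tau/4,1]$ is the center of an open disc of radius $\tau/4$ in $\Omega\setminus D_{\tau/2}$. By Harnack's inequality, $u$ loses at most a factor $3$ over each step of length $\tau/8$. Hence $\omega\ge c\,3^{-8/\tau}$, and Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound take $\phi(t)=\tanh^\ell(t/(8\tau))$ with $\ell\ge1$, and
\[
g_\sigma(\x)=\frac{\tau^2B}{4}\sum_{i\le2^\ell}\sigma_i\phi(x_i).
\]
We have $|\phi|\le1$ for $|\operatorname{Im}t|\le2\tau$, and $|\phi|\le\tan^\ell(3/8)\le2^{-\ell}$ for $|t|\le3\tau$. By Cauchy's estimate at radius $2\tau$, the sum $\sum_p|\phi^{(p)}(z_i)|\tau^p/p!$ is at most $2$ for every real $z_i$, and at most $2^{1-\ell}$ if $|z_i|\le\tau$. A point $\z$ of the unit ball has at most $\tau^{-2}$ coordinates with $|z_i|>\tau$. So $g_\sigma$ is $(\tau,B)$-analytic.

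At the $i$th basis vector, $g_\sigma$ equals $\sigma_i\tau^2B\phi(1)/4$. Since $-\ln\tanh s\le2/(e^{2s}-1)$, this has magnitude at least $3\eps$ for
\[
\ell=\Big\lfloor\tfrac12\big(e^{1/(4\tau)}-1\big)\ln\frac{\tau^2B}{12\eps}\Big\rfloor .
\]
Now apply Lemma~\ref{lem:shatter} with $N=2^\ell$.
\end{proof}

The chain rule of \cite{ADPZ} requires $\tilde h(1)$, for the inner function $h$, to lie within the radius of convergence of the outer function. The local version has no such requirement.

\begin{corollary}[Product and chain rules]\label{cor:calculus}
Let $g$ be $(\tau,B)$-analytic and $h$ be $(\tau,B')$-analytic. Then $g+h$ is $(\tau,B+B')$-analytic and $gh$ is $(\tau,BB')$-analytic. Suppose $f$ is real on $\R$, and holomorphic with $|f|\le B''$ on a strip $|\operatorname{Im}t|<s$. Then $f\circ g$ is $(\tau',2B'')$-analytic with $\tau'=\tau\min(1,s/(2B))$. Corollary~\ref{cor:local} applies to all three functions.
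\end{corollary}

\begin{proof}
Bounds on auxiliary functions add and multiply. The series $g_\z-g(\z)$ has no constant term, so its auxiliary function at $\tau'$ is at most $B\tau'/\tau\le s/2$. The $p$th Taylor coefficient of $f$ at $g(\z)$ has modulus at most $B''s^{-p}$. Substitution gives the bound $B''\sum_p2^{-p}$.
\end{proof}

For instance, take a $\tanh$ network of fixed depth whose rows are bounded in $\ell_2$ in the first layer and in $\ell_1$ in the others. Whatever its width and input dimension, it is learned from $\mathrm{poly}(1/\eps)$ samples.

\subsection{Learning the gravitational force law}

Let $k\ge2$, $R\ge2$ and $\eps\le1$. A configuration of positions $\y_j\in\R^3$ and masses $m_j\in[0,1]$ is \emph{admissible} if $\|\y_j\|\le1$ for all $j$, and
\[
1/R\le r_j\le1\quad\text{for }j\ne1,\qquad\text{where }r_j=\|\y_j-\y_1\|.
\]
Let $\uu\in[-1,1]^{4k}$ list the positions and masses, and put $d=4k+1$. The input to the network is the unit vector $\x=(\uu/\sqrt d,\sqrt{1-\|\uu\|^2/d})$. The target is any one component
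\[
F(\x)=\sum_{j\ne1}\frac{m_1m_j(\y_j-\y_1)_l}{r_j^3},\qquad l\in\{1,2,3\},
\]
so we may take $Y=kR^2$. If all pairs of bodies obey the distance bounds, all $3k$ force components are learned by replacing $\delta$ with $\delta/(3k)$. Measuring the force after shrinking lengths by $\sqrt d$, in the manner of \cite{ADPZ}, replaces $\eps$ by $\eps/d$.

In \cite{ADPZ} the ratio $R$ is taken over all pairs and assumed constant. A packing argument then gives $k\le(2R+1)^3$, so this ratio must in fact grow with $k$. We therefore keep track of $R$. We constrain only distances to the target body, as the experiments in \cite{ADPZ} do, and our upper bounds cover both readings.

\subsubsection{Gaussian initialization}

\begin{theorem}\label{thm:grav}
The network learns $F$ on admissible configurations to error $\eps$ from
\[
k^{O(R\ln(kR/\eps))}+O\big(k^2R^4\ln(4/\delta)/\eps^2\big)
\]
samples.
\end{theorem}

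\begin{proof}
We deform $r_j^{-3}$ along the generating function of the Gegenbauer polynomials. Put $q=\frac{R-1}{R+1}$ and $\alpha=\frac{R+1}{2R}$, so that $\alpha(1-q)=1/R$ and $\alpha(1+q)=1$. Then $s_j=1+q^2-r_j^2/\alpha^2$ lies in $[-2q,2q]$. Define
\[
G(t,\x)=\alpha^{-3}\sum_{j\ne1}m_1m_j(\y_j-\y_1)_l\,(1-ts_j+q^2t^2)^{-3/2},
\]
which equals $F$ at $t=1$.

Writing $s_j=2q\cos\vartheta$, the quadratic factors as $(1-qte^{i\vartheta})(1-qte^{-i\vartheta})$. On $\Omega=\{|t|<q^{-1/2}\}$ each factor has real part at least $1-\sqrt q\ge1/(R+1)$. So $G$ is holomorphic there, and bounded by $B=8kR^3$.

For condition (ii) we evaluate auxiliary functions at $2$, recalling that each entry of $\uu$ is $\sqrt d$ times a coordinate of $\x$. A mass gives $2\sqrt d$, a coordinate difference gives $\sqrt{8d}$, $r_j^2$ gives $24d$, and $s_j$ gives at most $2+96d$. For $|t|=\rho=1/(200d)$, the polynomial $ts_j-q^2t^2$ therefore gives at most $1/2$. By the binomial series and \eqref{eq:compare},
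\[
\|G(t,\cdot)\|_*\le 8k\cdot4d\cdot\sqrt{8d}\cdot2^{3/2}=256kd^{3/2}=:A .
\]
Finally $\ln q^{-1/2}=\operatorname{artanh}(1/R)\ge1/R$, so \eqref{eq:disc} gives $1/\omega\le1+R\ln(200d)$. The first term in Theorem~\ref{thm:upper} is at most $Ck^3(72kR^3/\eps)^{2+2R\ln(200d)}$, which is $k^{O(R\ln(kR/\eps))}$.
\end{proof}

The matching lower bound covers two kinds of learner. A \emph{rotation-invariant kernel method} has a kernel with $K(Q\x,Q\x')=K(\x,\x')$ for all orthogonal $Q$, and outputs any function in the span of the $K(\x_i,\cdot)$. This includes the kernel method of Lemma~\ref{lem:sgd} for Gaussian $\nu$, and all kernels considered in \cite{ADPZ}.

\emph{Noisy gradient descent} trains a model $\mathcal N(W\x,\theta)$, where $\mathcal N$ is any architecture and $W$ has i.i.d.\ centered Gaussian initial entries, independent of $\theta$. It makes $T$ updates of $\Theta=(W,\theta)$ of the form
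\[
\Theta\leftarrow\Theta-\eta_i\big(\E_\x[\Pi\,\nabla_\Theta\mathrm{loss}]+\sigma\zeta_i\big).
\]
Here $\Pi$ projects onto the Euclidean unit ball, the $\zeta_i$ are independent standard Gaussian vectors, and the loss and step sizes are arbitrary. This model allows feature learning.

\begin{theorem}\label{thm:gravlower}
Let $k$ exceed an absolute constant. To learn $F$ to error $\eps$ on all admissible distributions, a rotation-invariant kernel method needs $n_0$ samples, and noisy gradient descent needs $T/\sigma^2\ge n_0$, in each of the following cases.
\begin{enumerate}
\item[(a)] $R\ln(k/\eps)\le\sqrt k$ and $n_0=k^{cR\ln(kR/\eps)}$.
\item[(b)] $5k^{1/3}\le R\le k$ and $n_0=e^{cR}$. Here one may require all pairwise distances to lie in $[1/R,2]$.
\end{enumerate}
\end{theorem}

By part (a), for rotation-invariant kernels and in that range, the sample complexity is $k^{\Theta(R\ln(kR/\eps))}$. By part (b), when all pairs are separated it is at least $\exp(ck^{1/3})$, even for $R$ of the smallest possible order. The proof, in Appendix~\ref{app:lower}, slides a rigid chain of bodies past the target so that the force alternates exactly in sign.

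\subsubsection{Sparse initialization}\label{sec:sparse}

These lower bounds suggest breaking the rotational symmetry. Partition the $d$ coordinates into $L\ge2$ blocks. Under the law $\nu_L$, each block of $\w'$ is kept independently with probability $1/L$. Kept entries are independent $N(0,L)$, and the others are zero. The covariance is still $I_d$. With blocks of size one the entries of $\w'$ are i.i.d., and the initialization contains no information about which coordinates belong to which body.

\begin{theorem}\label{thm:sparse}
With blocks of size one, the network learns $F$ on admissible configurations to error $\eps$ from
\[
O\big((k^9R^{10}+k^2R^4\ln(4/\delta))/\eps^2\big)
\]
samples. With one block for each body and one for the last coordinate, $k^9$ improves to $k^3$. In both cases width and training time polynomial in $k,R,1/\eps,1/\delta$ suffice.
\end{theorem}

\begin{proof}
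We first represent a function $f\in C_c^\infty(\R^8)$ on $[-1,1]^8$ by threshold units. Fourier inversion in polar coordinates gives $f(\vv)=\int_{S^7}f_\theta(\theta\cdot\vv)\,d\theta$, where
\[
f_\theta(s)=(2\pi)^{-8}\operatorname{Re}\int_0^\infty\hat f(r\theta)e^{irs}r^7\,dr .
\]
By Plancherel's theorem,
\[
\int_{S^7}\|f_\theta\|_{H^1(\R)}^2\,d\theta\le C\int_{\R^8}|\hat f(\zeta)|^2(1+\|\zeta\|^2)\|\zeta\|^7\,d\zeta\le C\|f\|_{H^{9/2}}^2 .
\]
Fix a smooth $\chi$ equal to $1$ on $[-3,3]$ and supported in $[-4,4]$. For $\vv\in[-1,1]^8$,
\[
f(\vv)=\int_{S^7}\int_{-4}^4(\chi f_\theta)'(s)\,\one[\theta\cdot\vv>s]\,ds\,d\theta .
\]
If $(\gamma,b)$ is standard Gaussian in $\R^8\times\R$, then $(\theta,s)=(\gamma,-b)/\|\gamma\|$ has a density bounded below on $S^7\times[-4,4]$. Dividing by this density gives a function $c_f$ with
\begin{equation}\label{eq:ridge}
f(\vv)=\E\big[c_f(\gamma,b)\one[\gamma\cdot\vv+b>0]\big],\qquad\E\,c_f^2\le C\|f\|_{H^{9/2}}^2 .
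\end{equation}

Next we bound this norm for one pair of bodies. Multiply $y_l/\|\y\|^3$ by a fixed smooth function of $R\y$ that vanishes for $\|\y\|\le1/(2R)$ and equals $1$ for $\|\y\|\ge1/R$, and call the product $\varphi(\y)$. Its derivatives of order $p\le5$ are at most $C\|\y\|^{-2-p}$ on its support, so their squared $L^2(\R^3)$ norms are at most $CR^{2p+1}$. Let $f$ be $m_1m_j\varphi(\y_j-\y_1)$ times a fixed smooth cutoff equal to $1$ on $[-1,1]^8$. Then
\[
\|f\|_{H^{9/2}}^2\le\|f\|_{H^4}\|f\|_{H^5}\le CR^{10}.
\]
We regard $f$ as a function of $\vv_j=\sqrt{L/d}\,(\y_1,m_1,\y_j,m_j)$. As $L/d\in[1/4,1]$ for both partitions, this changes only the constant.

Let $\mathcal E_j$ be the event that the kept coordinates are exactly the eight belonging to bodies $1$ and $j$. These make up $\beta=8$ or $\beta=2$ blocks, so $\Pr(\mathcal E_j)=L^{-\beta}(1-1/L)^{L-\beta}\ge L^{-\beta}/e$. On $\mathcal E_j$ we have $\sqrt2\,\w\cdot\xb=\gamma\cdot\vv_j+b$, with $(\gamma,b)$ standard Gaussian. Put $c(\w)=\sum_{j\neq1}\one_{\mathcal E_j}c_f(\gamma,b)/\Pr(\mathcal E_j)$. The events are disjoint, so \eqref{eq:ridge} gives, for admissible $\x$,
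\[
F(\x)=\E\big[c(\w)\one[\w\cdot\xb>0]\big],\qquad\E\,c^2\le CkL^\beta R^{10}.
\]
Let $K^0(\x,\x')=\Pr(\w\cdot\xb>0,\ \w\cdot\xb'>0)$. The expectation above defines a function $h$ whose squared norm for the kernel $K^0$ is at most $\E c^2$. The kernel $K_{\nu_L}-K^0/2=(\x\cdot\x')K^0/2$ is positive semidefinite, so $\|h\|_{\nu_L}^2\le2\E c^2\le Ck^{\beta+1}R^{10}$. Apply Lemma~\ref{lem:sgd}.
\end{proof}

\section{Conclusions}

Convergence of one Taylor series on the whole ball is not needed for a wide ReLU network to learn an analytic function. Without it the exponent $2$ becomes $2/\omega$, and no algorithm does better in the worst case. For gravitation, the quasi-polynomial cost is unavoidable for rotation-invariant kernels, and it disappears when the initialization is sparse.

Several gaps remain. Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor $\ln^{3/2}(1/\eps)$. The constant in the exponent of Theorem~\ref{thm:grav} is not determined, and we do not claim that the powers of $k$ and $R$ in Theorem~\ref{thm:sparse} are optimal. Theorem~\ref{thm:gravlower} concerns worst-case distributions, and it does not cover exact SGD outside the kernel limit.

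\appendix

\section{From kernels to finite networks}\label{app:sgd}

\subsection{Proof of Lemma~\ref{lem:sgd}}

We follow the online analysis of wide networks in \cite{CG,JT}. Let
\[
\Phi_W(\x)=m^{-1/2}\big(a_r\one[\w_r\cdot\xb>0]\,\xb\big)_{r\le m}.
\]
Then $\|\Phi_W(\x)\|\le1$ and $f_W(\x)=\langle\Phi_W(\x),W\rangle$. Let $W_1$ be the initialization and $e_i=f_{W_i}(\x_i)-g(\x_i)$, so that $W_{i+1}=W_i-\frac12e_i\Phi_{W_i}(\x_i)$. For any $W^*$ put $r_i=\langle\Phi_{W_i}(\x_i),W^*\rangle-g(\x_i)$. Expanding the square,
\begin{equation}\label{eq:regret}
\|W_{i+1}-W^*\|^2-\|W_i-W^*\|^2\le-e_i(e_i-r_i)+\tfrac14e_i^2\le-\tfrac12e_i^2+r_i^2 .
\end{equation}
This holds for every sample, so $W^*$ may depend on the sample.

\emph{The initialization.} Set $\Lambda=\eps\sqrt n$, $\kappa=\eps\sqrt\delta/2$ and $\gamma=\delta/(800n)$. Let $H$ be the Gram matrix of $K_\nu$ on the sample, and $\hat H$ that of the vectors $\Phi_{W_1}(\x_i)$. Let $p_i$ be the fraction of neurons whose initial weight satisfies $|\w_r\cdot\xb_i|\le\kappa\gamma$. We have $\E\|\hat H-H\|_F^2\le n^2/m$ and $\E f_{W_1}(\x)^2\le\kappa^2$. The independent Gaussian bias gives $\E p_i\le2\gamma$. By Markov's inequality, with probability at least $1-3\delta/4$,
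\[
\|\hat H-H\|_F\le1,\qquad\sum_if_{W_1}(\x_i)^2\le\Lambda^2,\qquad\sum_ip_i\le\frac1{100}.
\]
We work on this event.

\emph{The comparator.} The vector $\mathbf h=(h(\x_i))_i$ satisfies $\mathbf h\mathbf h^\top\preceq MH\preceq M(\hat H+I)$. Therefore
\[
\min_U\Big\{\|U\|^2+\sum_i\big(\langle\Phi_{W_1}(\x_i),U\rangle-h(\x_i)\big)^2\Big\}=\mathbf h^\top(\hat H+I)^{-1}\mathbf h\le M\le\Lambda^2 .
\]
Let $U$ be the minimizer and $W^*=W_1+U$. By the triangle inequality, the numbers $r_i^0=\langle\Phi_{W_1}(\x_i),W^*\rangle-g(\x_i)$ have Euclidean norm at most $3\Lambda$.

\emph{The trajectory.} Suppose inductively that $\|W_i-W^*\|\le5\Lambda$ for all $i\le j$, so that $\|W_i-W_1\|\le6\Lambda$. Let $J_i$ be the set of neurons whose activation indicator at $\x_i$ differs between $W_1$ and $W_i$. For such a neuron, the initial value of $|\w_r\cdot\xb_i|$ is at most the distance that $\w_r$ has moved. It follows that
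\[
\frac{|J_i|}m\le p_i+\frac{36\Lambda^2}{m\kappa^2\gamma^2},\qquad|r_i-r_i^0|\le\sqrt{\frac{|J_i|}m}\big(\|W_i-W_1\|+\|U\|\big)\le7\Lambda\sqrt{\frac{|J_i|}m}.
\]
For $m\ge Cn^4/\delta^3$ we get $\sum_{i\le j}|J_i|/m\le1/50$, and hence $\sum_{i\le j}r_i^2\le16\Lambda^2$. Summing \eqref{eq:regret} gives
\[
\|W_{j+1}-W^*\|^2+\tfrac12\sum_{i\le j}e_i^2\le17\Lambda^2 .
\]
This closes the induction and shows that $\sum_{i\le n}e_i^2\le34\Lambda^2$.

\emph{Generalization.} Let $Z_i\le\min(e_i^2,4Y^2)$ be the squared error of the $i$th clipped iterate at $\x_i$. Its conditional mean $\bar Z_i$ given the past is the population squared error of that iterate. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le j}(\bar Z_i/2-Z_i)/(4Y^2)\big)$ is a supermartingale. Outside a further event of probability $\delta/4$,
\[
\sum_i\bar Z_i\le2\sum_iZ_i+8Y^2\ln(4/\delta)\le76n\eps^2 .
\]
Jensen's inequality gives $\E_\x(\hat g-g)^2\le(9\eps)^2$.

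For the kernel method, run the same iteration from zero with the feature map of $K_\nu$, and average without clipping. Inequality \eqref{eq:regret} with comparator $h$ gives $\sum e_i^2\le2(M+n\eps^2)\le4n\eps^2$. The average therefore has expected squared error at most $4\eps^2$, and Markov's inequality finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:norm}}

The decay rate below was identified in \cite{ADPZ}. With $v=(1+\x\cdot\x')/2$,
\[
K_\nu(\x,\x')=\frac v4+\frac{v\arcsin v}{2\pi}=\frac v4+\sum_{j\ge1}c_jv^{2j},\qquad c_j=\frac{\binom{2j-2}{j-1}}{2\pi\,4^{j-1}(2j-1)}\ge cj^{-3/2}.
\]
Hence $K_\nu=\sum_pb_p(\x\cdot\x')^p$, with $b_0\ge1/8$ and $b_p\ge\sum_jc_j\binom{2j}p4^{-j}$. For $p\ge1$ there are at least $\sqrt p$ integers $j\in[p,p+\sqrt p]$, and Stirling's formula gives $\binom{2j}p4^{-j}\ge c/\sqrt p$ for each of them. Thus $b_p\ge c(1+p)^{-3/2}$. The feature map $\x\mapsto(\sqrt{b_p}\,\x^{\otimes p})_p$ then gives $\|h\|_\nu^2\le\sum_p\|T_p\|_F^2/b_p\le C\|h\|_*^2$.\qed

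\section{Lower bounds for the force law}\label{app:lower}

For $\xi\in\{\pm1\}^D$ and $S\subseteq[D]$ write $\chi_S(\xi)=\prod_{i\in S}\xi_i$. By symmetry we may take $F$ to be the second component of the force.

\subsection{A parity inside the force law}

\begin{lemma}\label{lem:parity}
Let $1\le s\le D$ and $J\ge1$ satisfy $1+J(s+1+D)\le k$. There are a number $a\ge\frac12JRe^{-2\pi s/R}$ and admissible inputs $\x_S(\xi)$, for $|S|=s$ and $\xi\in\{\pm1\}^D$, such that
\begin{enumerate}
\item[(i)] $F(\x_S(\xi))=a\chi_S(\xi)$;
\item[(ii)] $\x_S(\xi)\cdot\x_S(\xi')$ does not depend on $S$.
\end{enumerate}
If $J=1$, $D=2s$, $s\le R/20$ and $R\ge5k^{1/3}$, all pairwise distances can be taken in $[1/R,2]$.
\end{lemma}

\begin{proof}
\emph{The masses.} Let $\Delta=1/(2s)$ and $t_j=(j-s/2)\Delta$ for $0\le j\le s$. Put $f(t)=R^{-1}(t^2+R^{-2})^{-3/2}$. By Basset's integral its Fourier transform is $\hat f(\lambda)=2|\lambda|K_1(|\lambda|/R)$, where the modified Bessel function satisfies
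\[
K_1(z)=\int_0^\infty e^{-z\cosh v}\cosh v\,dv\ge\int_0^\infty e^{-z\cosh v}\sinh v\,dv=\frac{e^{-z}}z .
\]
So $\hat f(\lambda)\ge2Re^{-|\lambda|/R}$. For $\mathbf c\in\R^{s+1}$, restricting the integral to $|\lambda|\le\pi/\Delta$ gives
\[
\sum_{p,j}c_pc_jf(t_p-t_j)=\frac1{2\pi}\int\hat f(\lambda)\Big|\sum_jc_je^{ij\Delta\lambda}\Big|^2d\lambda\ \ge\ 4sa_0\|\mathbf c\|^2,\qquad a_0=Re^{-2\pi s/R}.
\]
Consequently the linear system
\begin{equation}\label{eq:alternate}
\sum_{j=0}^sc_jf(t_p-t_j)=(-1)^{s-p}a_0\qquad(0\le p\le s)
\end{equation}
has a solution with $\|\mathbf c\|\le\sqrt{s+1}/(4s)\le1$.

\emph{The positions.} Let $t=\frac\Delta2\sum_{i\in S}\xi_i$. If exactly $p$ of the bits in $S$ equal $+1$, then $t=t_p$ and $\chi_S(\xi)=(-1)^{s-p}$. Let $P_S$ be the orthogonal projection onto the span of the indicator vector of $S$, and let $\eta^2=s(s+1)\Delta^2/4\le1/8$. Fix distinct angles $\vartheta_1=0,\vartheta_2,\dots,\vartheta_J$ in $[-\pi/3,0]$.

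Place body $1$, of mass $1$, at the origin. For each $h\le J$ add two groups of bodies.
\begin{itemize}
\item A \emph{chain} of $s+1$ bodies. The $j$th has mass $|c_j|$ and position
\[
\big(t-t_j,\ \operatorname{sgn}(c_j)R^{-1}\cos\vartheta_h,\ R^{-1}\sin\vartheta_h\big),\qquad\operatorname{sgn}(0)=1 .
\]
\item $D$ \emph{spectators} of mass $1$. The $i$th is at $\big(\eta((I-P_S)\xi)_i,\ 0,\ z_{h,i}\big)$, where the heights $z_{h,i}$ are fixed, distinct and equally spaced in $[0.5,0.7]$.
\end{itemize}
The remaining bodies have mass zero and sit on a fixed cubic grid in $[-0.1,0.1]^2\times[-0.8,-0.6]$. Since $|t-t_j|\le1/2$ and $|\eta((I-P_S)\xi)_i|\le1/\sqrt2$, the configuration is admissible.

Only the chains contribute to the second component of the force. By \eqref{eq:alternate} it equals $a\chi_S(\xi)$, with $a=a_0\sum_h\cos\vartheta_h\ge Ja_0/2$. This proves (i).

Only the first coordinates of chains and spectators depend on $S$ or $\xi$. As $\sum_jt_j=0$, for two sign vectors $\xi,\xi'$ the first coordinates of one chain contribute
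\[
(s+1)tt'+\sum_jt_j^2=\eta^2\xi^\top P_S\xi'+\sum_jt_j^2
\]
to $\uu\cdot\uu'$. Those of its spectators contribute $\eta^2\xi^\top(I-P_S)\xi'$. Hence $\uu\cdot\uu'$ is $J\eta^2\,\xi\cdot\xi'$ plus a constant. In particular $\|\uu\|$ is constant, and so is the last coordinate of $\x$. This proves (ii).

Under the final hypotheses, chain bodies are at least $\Delta\ge10/R$ apart and spectators are at least $0.2/D\ge2/R$ apart. The grid can have spacing $1/R$, because $(R/5)^3\ge k$. The three groups lie at heights that differ by at least $1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gravlower}}

We apply Lemma~\ref{lem:parity} and write $N=\binom Ds$.

For (a) take $s=\lfloor R\ln(k/\eps)/50\rfloor$, $J=\lfloor k^{1/4}\rfloor$ and $D=\lfloor k^{3/4}/4\rfloor$. For large $k$ the lemma applies, and $a\ge J(\eps/k)^{0.13}\ge4\eps$. Since $s\le\sqrt k/50$, we have $N\ge(D/s)^s\ge k^{s/4}$. Also $R\le\sqrt k$, so $s\ge cR\ln(kR/\eps)$.

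For (b) take $s=\lfloor R/20\rfloor$, $J=1$ and $D=2s$. Then $a\ge\frac12Re^{-\pi/10}\ge4\eps$ and $N\ge2^s$.

Let $\mathcal D_S$ be the law of $\x_S(\xi)$ for uniform $\xi$. By property (ii) there are orthogonal maps $Q_S$ with $\x_S(\xi)=Q_S\x_{S_0}(\xi)$, for a fixed set $S_0$. A predictor that succeeds on $\mathcal D_S$, divided by $a$ and viewed as a function of $\xi$, is within $1/4$ of $\chi_S$ in $L^1$. It suffices to show that, for uniformly random $S$, this has probability at most $1/2$ when $n^3\le N/50$ or $T/\sigma^2\le N/4$, respectively.

\emph{Kernel methods.} We need a crude $L^1$ version of the dimension argument; see \cite{Mal} for a study of such widths. Fix the sampled $\xi_1,\dots,\xi_n$. By rotation invariance the predictor lies in a space $V$ of functions of $\xi$ that does not depend on $S$, with $\dim V\le n$. By Auerbach's lemma, $V$ has a basis $(v_i)$ with $\|v_i\|_1=1$ in which every $v\in V$ has coordinates bounded by $\|v\|_1$. The set $E=\{\sum_i|v_i|\le4n\}$ has probability at least $3/4$.

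Suppose $v\in V$ and $\|v-\chi_S\|_1\le1/4$. Then $\|v\|_1\le5/4$ and $\E[\one_Ev\chi_S]\ge1/2$. Hence $\sum_i|\E[\one_Ev_i\chi_S]|\ge2/5$, and so $\sum_i\E[\one_Ev_i\chi_S]^2\ge4/(25n)$. On the other hand, Bessel's inequality gives
\[
\sum_S\sum_i\E[\one_Ev_i\chi_S]^2\le\E\Big[\one_E\Big(\sum_i|v_i|\Big)^2\Big]\le4n^2 .
\]
So at most $25n^3\le N/2$ sets $S$ admit a successful predictor.

\emph{Noisy gradient descent.} This is the argument of \cite{AS,AB}. The substitution $W\mapsto WQ_S$ preserves the laws of the initialization and of the noise, and commutes with the clipped gradient step. So the predictor trained on $\mathcal D_S$, as a function of $\xi$, has the same law as the one trained on the pairs $(\x_{S_0}(\xi),a\chi_S(\xi))$. Let $\mathbb P_S$ be the law of the latter trajectory.

Because the label takes two values, the clipped gradient can be written $\psi_0(\Theta,\xi)+\chi_S(\xi)\psi_1(\Theta,\xi)$, where $\psi_0,\psi_1$ do not depend on $S$ and $\|\psi_1\|\le1$. Let $\mathbb P_0$ be the law of the trajectory driven by $\psi_0$ alone. The chain rule for relative entropy and Bessel's inequality give
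\[
\frac1N\sum_S\mathrm{KL}(\mathbb P_0\|\mathbb P_S)\le\frac1{2\sigma^2N}\sum_{i\le T}\E_{\mathbb P_0}\sum_S\big\|\E_\xi[\chi_S(\xi)\psi_1(\Theta_i,\xi)]\big\|^2\le\frac T{2\sigma^2N}.
\]
Distinct parities are at $L^1$ distance $1$, so any one predictor succeeds for at most one $S$. By Pinsker's inequality, the average success probability is at most $1/N+\sqrt{T/(4\sigma^2N)}\le1/2$.\qed

\end{document}
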